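# The factor 2.54 is optimal for outerplanar prize collecting forest problems with a weak union property

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma, Swamy and Williamson gave an LP rounding algorithm with guarantee $1/(1-e^{-1/2})\approx 2.54$ for prize-collecting forest problems whose submodular penalty function has the union, complement and inactivity properties. We show that this constant is the exact approximation threshold on outerplanar graphs when the union property is required only for disjoint, non-adjacent sets. Rounding attains it, and any smaller constant needs exponentially many oracle queries. On graphs of treewidth two, giving up any one of the three properties forces a ratio of $\Omega(n/\log n)$ with polynomially many queries. Even with all three, losing only a factor $1+\delta$ on the penalty costs a factor $\Omega(\log(1/\delta))$ on the edges, unless exponentially many queries are made.

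## 1 Introduction and related work

Threshold rounding is a standard way to handle penalties in network design. One solves a linear program, serves the requirements that it satisfies to at least some threshold, and pays for the others. The method is due to Bienstock, Goemans, Simchi-Levi and Williamson [BGSW93]. Goemans observed that a random threshold turns an LP-relative 2-approximation into a prize-collecting algorithm with guarantee
$$\gamma^*=1/(1-e^{-1/2})\approx 2.5415$$
(see [WS11, Section 5.7]). Hajiaghayi and Jain [HJ06] obtained this guarantee for Steiner forests. Sharma, Swamy and Williamson [SSW07] obtained it for their *prize-collecting forest problem* (PCF), in which the penalty is a submodular function of the family of violated cuts.

In each of these cases a different algorithm does better. The factor 2 is known for trees [GW95], for Steiner forests [AGH+24], and for PCF itself [AGH+25]. One might therefore take $\gamma^*$ to be an artifact of the analysis. In this paper we give a version of PCF for which it is the right answer.

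We first recall the problem. We are given a graph $G=(V,E)$ on $n$ vertices, costs $c_e\ge 0$, a requirement function $f:2^V\to\{0,1\}$, and a penalty function $\pi$ on families of vertex sets. The goal is to choose $F\subseteq E$ minimizing
$$\mathrm{val}(F)=c(F)+\mathrm{pen}(F),\qquad \mathrm{pen}(F)=\pi(\{S: f(S)=1,\ \delta(S)\cap F=\emptyset\}).$$
The relaxation used in [SSW07] is
$$\min\Big\{\sum_e c_ex_e+\sum_{\mathcal S}\pi(\mathcal S)z_{\mathcal S}\ :\ x(\delta(S))+\sum_{\mathcal S\ni S}z_{\mathcal S}\ge f(S)\ \ \forall S,\quad x,z\ge0\Big\}.\tag{PCF-LP}$$
The function $\pi$ is always monotone and submodular, with $\pi(\emptyset)=0$. Three more properties are assumed in [SSW07]:

- (Union property) $\pi(\{A,B,A\cup B\})=\pi(\{A,B\})$ for all $A,B\subseteq V$.
- (Complement property) $\pi(\{S,S^c\})=\pi(\{S\})$ for all $S\subseteq V$.
- (Inactivity property) $\pi(\{S\})=0$ whenever $f(S)=0$.

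The authors remark that their algorithms seem to need these three. To measure what the first one contributes, we consider a weaker form of it:

- (Weak union property) $\pi(\{A,B,A\cup B\})=\pi(\{A,B\})$ whenever $A$ and $B$ are disjoint and no edge of $G$ joins them.

For such a pair, failing to cross $A\cup B$ is the same event as failing to cross both $A$ and $B$. The property only says that this event is not charged twice. We write *weak PCF* for the problem with the weak union, complement and inactivity properties.

Our main result is that **the approximation threshold of weak PCF on outerplanar graphs is exactly $\gamma^*$**. Threshold rounding attains it in polynomial time, and it equals the integrality gap of (PCF-LP) on these instances. Any smaller constant requires $2^{\Omega(n)}$ queries, regardless of running time. If the penalty is given by a circuit, a smaller constant in polynomial time implies $\mathrm{NP}=\mathrm{RP}$. In fact, the whole trade-off between edge cost and penalty offered by a random threshold is optimal on these instances. We know of no earlier problem for which $\gamma^*$ has been shown to be the threshold.

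Two further lower bounds show how far the hypotheses can be moved. Both hold on graphs of treewidth two.

- If the union property is weakened as above, or either of the other two is dropped, then polynomially many queries give only a ratio of $\Omega(n/\log n)$. So each property is needed by every efficient constant-factor algorithm for general graphs.
- With all three properties, an algorithm that makes subexponentially many queries and loses a factor $1+\delta$ on the penalty loses at least $\frac12\lfloor\log_2(1/\delta)\rfloor$ on the edges. The rounding of [SSW07] matches this up to a constant factor for small $\delta$.

The main lower bound cannot hold under the full union property, because of the 2-approximation in [AGH+25]. It shows that the step from 2.54 to 2 depends on that property. We do not determine the best ratio, or the integrality gap, under the full union property.

The closest earlier lower bounds are as follows. Könemann et al. [KOP+17] showed that the prize-collecting Steiner forest LP has gap at least $9/4$, and that Lagrangian multiplier preserving algorithms based on it lose at least 4. These bounds concern one relaxation. Bateni, Hajiaghayi and Marx [BHM10] proved APX-hardness on graphs of treewidth two. Weak PCF on outerplanar graphs contains vertex cover, so it inherits hardness $2-\varepsilon$ under the Unique Games Conjecture [KR08]; a recent preprint [Ope26] removes the conjecture. Our proof passes through multicut in trees with submodular penalties, a problem studied by Liu and Li [LL22], and determines its threshold as well when edge costs are additive. With additive penalties that problem has a 2-approximation [LS06].

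Several of our tools are borrowed. We hide a solution with the rank functions of Svitkina and Fleischer [SF11] and Goemans et al. [GHIM09], in the spirit of the symmetry gap method [Von13]; see [ENN26] for a recent version with matroid rank functions. Nearly antipodal points of the cube are familiar from gap examples for vertex cover [KG98]. The passage from oracles to circuits follows Dobzinski and Vondrák [DV12].

The difficulty is that rounding loses a factor $2/t$ on the edges at threshold $t$. One instance must force this loss at *every* $t\in[e^{-1/2},1]$. Moreover, it must do so against a distribution of integral solutions, since otherwise there is no solution to hide. We achieve this on a tree whose edges are labeled by points of a cube. A random choice of layers supplies the factor $1/t$, and a random coordinate supplies the factor 2.

Section 2 relates our model to multicut in trees. Section 3 describes the hard instances and Section 4 analyzes them. Section 5 replaces the oracle by a circuit. Section 6 gives the matching upper bound, and Section 7 proves the two further lower bounds.

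## 2 Our model

Throughout, $G$ is connected and $f(\emptyset)=f(V)=0$. All data are rational and can be scaled to integers.

**2.1 Oracles and guarantees** An algorithm may query $f(S)$, $\pi(\mathcal S)$ and $\mathrm{pen}(F)$. Except in Section 7.1, our lower bounds count a family $\mathcal S$ of any size as one query.

An *$(a,b)$-approximation algorithm* returns, with probability at least $1/2$, a set $F$ such that
$$\mathrm{val}(F)\le a\,c(F^*)+b\,\mathrm{pen}(F^*)\quad\text{for every }F^*\subseteq E.$$
The case $a=b$ is the usual notion. After rescaling the penalty, the case $b=1$ is Lagrangian multiplier preservation. For $0<\beta<1$ put
$$a(\beta)=\frac2\beta\ln\frac1{1-\beta}.$$
We have $a(\beta)=1/\beta$ when $\beta=1/\gamma^*$, and $a(\beta)>1/\beta$ for larger $\beta$.

**2.2 Connection to arcs** Let $G$ be outerplanar. Draw its vertices on a circle and its edges as noncrossing chords. A *gap* is the part of the circle between two consecutive vertices. An *arc* is a set of consecutive vertices other than $\emptyset$ and $V$. Let $\mathcal A$ be the family of arcs $S$ with $f(S)=1$. It has fewer than $n^2$ members, and they determine the penalty.

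**LEMMA 2.1.** *In weak PCF on an outerplanar graph, $\mathrm{pen}(F)=\pi(\{S\in\mathcal A:\delta(S)\cap F=\emptyset\})$.*

*Proof.* By monotonicity, submodularity and the three properties, the penalty of a family does not change when we add any of the following: the complement of a member, the union of two disjoint non-adjacent members, or a set with $f(S)=0$. It therefore suffices to generate each $S\ne\emptyset,V$, by the first two operations, from arcs $L$ with $\delta(L)\subseteq\delta(S)$.

Let $K$ be a component of $G[S]$ and let $L$ be a component of $G-K$. Then $\delta(L)\subseteq\delta(K)\subseteq\delta(S)$. Both $L$ and $L^c$ induce connected graphs. They cannot interleave on the circle, since two vertex-disjoint paths would then cross. Hence $L$ is an arc. Now $K^c$ is the union of the pairwise non-adjacent sets $L$, and $S$ is the union of the pairwise non-adjacent sets $K$. ■

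**2.3 Connection to multicut in trees** In the multicut problem we are given a tree $T$ with edge costs and a set of node pairs, called *demands*. An edge set *serves* a demand if it meets the path joining the pair. In the prize-collecting version we pay $h(X)$ for the set $X$ of unserved demands, where $h$ is monotone and submodular and $h(\emptyset)=0$. Planar duality relates this problem to ours in both directions.

**LEMMA 2.2.** *For an outerplanar graph $G=(V,E)$ one can construct a tree with edge set $E$ in which $\delta(S)$ is a path for every arc $S$.*

*Proof.* The chords divide the disc into regions. Joining two regions whenever they share a chord gives a tree. An arc $S$ is delimited by two gaps. A chord lies in $\delta(S)$ exactly when it separates these gaps, that is, when it lies on the tree path between their regions. ■

**LEMMA 2.3.** *Given a prize-collecting multicut instance on a tree $T$ and a number $M>0$, one can construct an instance of weak PCF with the following properties.*

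1. *The graph is outerplanar, with $4|E(T)|$ vertices and maximum degree three, and $f(S)=1$ for all $S\neq\emptyset,V$.*
2. *Its edges are those of $T$, with their costs, together with some edges of cost $M$.*
3. *Every $F\subseteq E(T)$ has the same penalty in both instances, and each query is answered by at most one evaluation of $h$.*

*Proof.* Take a closed walk around $T$ that traverses each edge twice. Place on a circle, in order, one vertex for each traversal and one for each visit to a node. Join consecutive vertices by edges of cost $M$. Join the two traversals of each $e\in E(T)$ by a chord of cost $c_e$. These chords do not cross.

For each node of $T$, fix the gap that follows one of its visits. For a demand $d=\{u,v\}$, the gaps of $u$ and $v$ split the vertices into arcs $S_d$ and $S_d^c$. The chord $e$ lies in $\delta(S_d)$ exactly when the walk from $u$ to $v$ traverses $e$ once. This happens exactly when $e$ is on the $u$–$v$ path. Define
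$$\pi(\mathcal S)=h(\{d: S_d\in\mathcal S\text{ or }S_d^c\in\mathcal S\}).$$
This function is monotone and submodular, has the complement and inactivity properties, and satisfies (3). Every arc induces a connected graph. The union of two nonempty, disjoint, non-adjacent sets is therefore not an arc, and adding it changes nothing. This is the weak union property. ■

## 3 The hard instances

An instance will consist of many copies of a graph of constant size. The copies interact only through the penalty.

**3.1 Templates** A *template* is a rooted graph with edge costs and a finite set $D$ of demands, each of which is either served or not served by a given edge set. It comes with a random edge set $\Phi$, subsets $D_1,\dots,D_k\subseteq D$, and numbers
$$1\ge t_1\ge\dots\ge t_k\ge0,\qquad 0=s_0\le s_1\le\dots\le s_k,$$
such that:

- (T1) $\Phi$ always has the same cost $C$.
- (T2) Each demand of $D_j$ is served by $\Phi$ with probability at least $t_j$.
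- (T3) Every edge set serving all of $D_j$ costs at least $s_j$.

We put $w_j=s_j-s_{j-1}$. The *area* of the template is
$$\Lambda=\sum_{j=1}^{k-1}s_j(t_j-t_{j+1})=\sum_{j=1}^k w_j(t_j-t_k).$$

**3.2 The penalty functions** Let $\eta$ be a negative power of two, and let $N\ge\eta^{-2}$ be a power of two. Take $N$ copies of the template and identify their roots. Whether a demand is served depends only on the edges of its own copy.

Draw independent samples $\Phi_1,\dots,\Phi_N$, one in each copy. We call their union $F^*$ the *planted solution*, and let $R$ be the set of demands it fails to serve. For a set $X$ of demands, let $X_j$ be the part of $X$ that lies in the copies of $D_j$. Set $\tau=\eta N$ and $\tau_j=\lceil(1-t_j+\eta)\tau\rceil$, and define
$$h_0(X)=\frac1\eta\sum_{j=1}^k w_j\min\{|X_j|,\ \tau\},$$
$$h_R(X)=\frac1\eta\sum_{j=1}^k w_j\min\{|X_j|,\ \tau,\ \tau_j+|X_j\setminus R|\}.$$
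Each minimum is the rank function of a truncated partition matroid. Both functions are therefore monotone and submodular, and they vanish on the empty set.

**3.3 A template on a tree** Fix $0<\beta<1$ and a large power of two $q$. Put
$$p=2q^4,\qquad H=q!,\qquad k=\lfloor\beta q\rfloor .$$
A *letter* is a point of $\{0,1\}^p$. The nodes of the tree are the words of at most $H$ letters. The root is the empty word, and the parent of a word is obtained by deleting its last letter.

The edge above a word of length $i$ lies in *layer* $i$. It is labeled by the last letter of the word and costs $2^{-pi}$. Thus the cost of an edge is the probability that a uniformly random root–leaf path contains it, and each layer costs 1.

A *demand of length $\ell$* is a pair of nodes $\{u\alpha,u\alpha'\}$, where $u$ is a word and $\alpha,\alpha'$ are words of $\ell$ letters that agree in at most $p/q$ of their $\ell p$ bits. The first letters of $\alpha$ and $\alpha'$ must then differ. Hence the path of the demand turns at $u$ and has two edges in each of the next $\ell$ layers.

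For $1\le j\le k$, let $D_j$ be the set of all demands of length $q+1-j$, and let $D$ be their union. Put
$$t_j=1-\frac jq,\qquad s_j=\Big(1-\frac1q\Big)\frac{H}{q+1-j}.$$

To sample $\Phi$, choose a residue modulo $q$ and one of the $p$ coordinates, uniformly and independently. Take every edge whose layer has that residue and whose label has a 1 in that coordinate. This takes half of each of $H/q$ layers, so (T1) holds with $C=H/(2q)$. We verify (T2) and (T3) in Section 4.2.

## 4 Analysis of the hard instances

We first show that any template of large area yields a lower bound. We then compute the area of the tree template.

Both steps use the bounded differences inequality [McD89]. If $Z$ is a function of independent random variables, and changing the $i$th variable changes $Z$ by at most $b_i$, then each of the events $Z-\mathbb EZ\ge\lambda$ and $\mathbb EZ-Z\ge\lambda$ has probability at most $\exp(-2\lambda^2/\sum_i b_i^2)$.

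**4.1 The planted solution is hidden** Under $h_0$, no solution is cheap.

**LEMMA 4.1.** *With penalty $h_0$, every edge set has value at least $Ns_k$.*

*Proof.* Let $n_j$ be the number of copies in which some demand of $D_j$ is unserved. Suppose that a copy serves all of $D_j$ exactly for the indices $j\in J$, where $J\neq\emptyset$. By (T3), its edges cost at least $s_{\max J}\ge\sum_{j\in J}w_j$. The total edge cost is thus at least $\sum_j w_j(N-n_j)$.

The penalty is at least $\sum_j w_j\min\{n_j/\eta,N\}\ge\sum_j w_jn_j$. Adding the two bounds gives $Ns_k$. ■

A fixed query is very unlikely to distinguish the two penalties.

**LEMMA 4.2.** *Let $X$ be a fixed set of demands. For each $j$, fix $Y_j\subseteq X_j$ of size $\min\{|X_j|,\tau\}$. If $h_R(X)\ne h_0(X)$, then for some $j$,*
$$|Y_j\cap R|-\mathbb E|Y_j\cap R|>\eta^2N.\tag{4.1}$$
*This has probability at most $k\exp(-2\eta^3N/|D|)$.*

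*Proof.* If the values differ, then $\tau_j+|X_j\setminus R|<|Y_j|$ for some $j$. Hence
$$|Y_j\cap R|\ge|Y_j|-|X_j\setminus R|>\tau_j\ge(1-t_j)\tau+\eta^2N.$$
By (T2), $\mathbb E|Y_j\cap R|\le(1-t_j)\tau$, which gives (4.1).

Let $b_i$ be the number of elements of $Y_j$ in copy $i$. Changing $\Phi_i$ changes $|Y_j\cap R|$ by at most $b_i$, and $\sum_i b_i^2\le|D|\eta N$. The bounded differences inequality and a union bound over $j$ finish the proof. ■

**LEMMA 4.3.** *Fix a template and numbers $a,b>0$ with $t_k\ge1-1/b$ and $aC<b\Lambda$. For a small enough constant $\eta$, every $(a,b)$-approximation algorithm for the instances of Section 3.2 makes $2^{\Omega(N)}$ queries.*

*Proof.* Since $s_k=\sum_jw_j$,
$$s_k-b\sum_jw_j(1-t_j)=b\sum_jw_j\big(t_j-(1-1/b)\big)\ge b\Lambda>aC.$$
We can therefore choose $\eta$ so that
$$aC+b\sum_jw_j(1-t_j+2\eta)<s_k.\tag{4.2}$$
The planted solution costs $NC$. As $\eta\tau\ge1$, we have $\tau_j\le(1-t_j+2\eta)\tau$. Its penalty $h_R(R)$ is thus at most $N\sum_jw_j(1-t_j+2\eta)$. By (4.2), an $(a,b)$-approximate solution under $h_R$ has value less than $Ns_k$.

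Consider an algorithm that makes at most $Q$ queries. Fix its random bits and run it with $h_0$. Its queries, together with the set of demands that its output leaves unserved, are at most $Q+1$ sets that do not depend on $R$. If $h_R$ and $h_0$ agree on all of them, then the run with $h_R$ is identical, and by Lemma 4.1 its output has value at least $Ns_k$.

By Lemma 4.2, the probability of success over $R$ and the random bits is at most $(Q+1)k\exp(-2\eta^3N/|D|)$. This is less than $1/2$ unless $Q=2^{\Omega(N)}$. ■

**4.2 Cost of edges** We now turn to the tree of Section 3.3. The next two lemmas, with $\ell=q+1-j$, are (T2) and (T3).

**LEMMA 4.4.** *For $\ell\le q$, the set $\Phi$ serves each demand of length $\ell$ with probability at least $(\ell-1)/q$.*

*Proof.* With probability $\ell/q$, one of the $\ell$ layers met by the path of the demand has the chosen residue. The two edges of the path in that layer have labels that agree in at most $p/q$ coordinates. With probability at least $1-1/q$ they differ in the chosen coordinate, and then one of the two edges is in $\Phi$. Finally, $(\ell/q)(1-1/q)\ge(\ell-1)/q$. ■

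Thus half of a layer is nearly as good as a whole layer for any single demand. To serve all demands at once, however, one must pay for almost a whole layer out of every $\ell$.

**LEMMA 4.5.** *For $\ell\le q$, every edge set $F$ that serves all demands of length $\ell$ costs at least $(1-1/q)H/\ell$.*

*Proof.* Fix a word $u$ of length at most $H-\ell$. Let $A\subseteq\{0,1\}^{\ell p}$ be the set of words $\alpha$ for which the path from $u$ to $u\alpha$ avoids $F$. We claim that $A$ has density at most $1/q$.

Assume $A\ne\emptyset$. Any two members of $A$ agree in more than $p/q$ bits, since otherwise they give an unserved demand. Let $\bar A$ be the set of bitwise complements of members of $A$. It has the same density as $A$, and its Hamming distance from $A$ exceeds $p/q$.

Let $Z$ be the distance from a uniformly random point of the cube to $A$. Then $Z=0$ on $A$ and $Z>p/q$ on $\bar A$. On one of these two sets, $Z$ deviates from its mean by at least $p/(2q)$, always in the same direction. Changing one bit changes $Z$ by at most 1, so the common density of the two sets is at most
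$$\exp\Big(-\frac{2(p/2q)^2}{\ell p}\Big)\le\exp\Big(-\frac{p}{2q^3}\Big)=e^{-q}\le\frac1q .$$
This proves the claim.

Now divide the layers into $H/\ell$ blocks of $\ell$ consecutive layers. By the claim, a uniformly random root–leaf path meets $F$ within any given block with probability at least $1-1/q$. The expected number of edges of $F$ on this path is exactly $c(F)$, and the lemma follows. ■

**4.3 The lower bound** Since $C=H/(2q)$, the area of the tree template satisfies
$$\frac\Lambda C=2\Big(1-\frac1q\Big)\sum_{\ell=q-k+2}^{q}\frac1\ell\ \longrightarrow\ 2\ln\frac1{1-\beta}\qquad(q\to\infty).\tag{4.3}$$

**THEOREM 4.1.** *Fix $0<\beta<1$ and $0<a<a(\beta)$. Every $(a,1/\beta)$-approximation algorithm for weak PCF on outerplanar graphs makes $2^{\Omega(n)}$ queries for infinitely many $n$. In particular, so does every $\gamma$-approximation algorithm with constant $\gamma<\gamma^*$. The same holds for multicut in trees with submodular penalties.*

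*Proof.* Put $b=1/\beta$. We have $t_k\ge1-\beta$, and (4.3) gives $aC<b\Lambda$ for a large enough constant $q$. The $N$ copies form a tree with $\Theta(N)$ nodes, so Lemma 4.3 proves the statement for multicut.

For weak PCF, apply Lemma 2.3 with $M=Ns_k$. A solution of value less than $Ns_k$ uses no edge of cost $M$. It is therefore a multicut solution of the same value, and the proof of Lemma 4.3 applies unchanged.

Finally, for $1<\gamma<\gamma^*$ take $\beta=1/\gamma$. Then $\gamma=1/\beta<a(\beta)$. ■

The requirement function in these instances is that of the spanning tree problem, so it is proper in the sense of [GW95].

## 5 Implementation of the oracle

We now show that the lower bound survives when $h$ is given as a Boolean circuit. As in [DV12], we encode a satisfying assignment in the planted solution and use list decoding to evaluate the penalty.

We need two known facts. First, if a randomized polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$ [VV86].

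Second, for each fixed $\xi>0$ there are binary linear codes $\mathcal E:\{0,1\}^\nu\to\{0,1\}^N$ with the following properties [GS00]. The length $N$ is a power of two and is polynomial in $\nu$. Encoding takes polynomial time. Given any word, one can list in polynomial time all messages whose encodings agree with it in at least $(1/2+\xi)N$ positions. Reed–Solomon codes concatenated with Hadamard codes are an example.

**THEOREM 5.1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves any of the guarantees in Theorem 4.1, even if it is given a circuit for $h$.*

*Proof.* Fix the template and $\eta$ as before. Since $p$ and $q$ are powers of two, $\Phi$ is determined by a constant number $r$ of fair bits. Put $\xi=\eta^2/(2^{r+1}|D|)$.

Let $\varphi$ be a formula on $\nu$ variables, with $\nu$ large, that has at most one satisfying assignment. Identify assignments with elements of $\mathrm{GF}(2^\nu)$. Fix elements $\lambda_1,\dots,\lambda_r$ that are linearly independent over $\mathrm{GF}(2)$. An assignment $\omega$ specifies a planted solution, in which copy $i$ uses the bits
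$$\sigma_i(\omega)=\big(\mathcal E(\lambda_1\omega)_i,\dots,\mathcal E(\lambda_r\omega)_i\big).$$
Let $R(\omega)$ be its set of unserved demands. Define $h_\varphi=h_{R(\omega)}$ if $\omega$ satisfies $\varphi$, and $h_\varphi=h_0$ if $\varphi$ is unsatisfiable.

We claim that $h_\varphi(X)$ can be computed from $\varphi$ and $X$ in polynomial time. It suffices to produce a list containing every $\omega$ with $h_{R(\omega)}(X)\ne h_0(X)$. If the list contains a satisfying assignment, we use it to compute the answer. Otherwise the answer is $h_0(X)$.

Each such $\omega$ satisfies (4.1) for some $j$, where the expectation refers to independent uniform bits. Write $|Y_j\cap R|=\sum_i g_i(\sigma_i)$, where $g_i:\{0,1\}^r\to[0,|D|]$ counts the unserved members of $Y_j$ in copy $i$. The Fourier expansion of each $g_i$ turns (4.1) into
$$\sum_{v\ne0}\sum_i\hat g_i(v)(-1)^{v\cdot\sigma_i(\omega)}>\eta^2N.$$
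By linearity, $v\cdot\sigma_i(\omega)=\mathcal E(\lambda_v\omega)_i$, where $\lambda_v=\sum_m v_m\lambda_m\ne0$. Hence, for some $v\ne0$, the numbers $y_i=\hat g_i(v)/|D|\in[-1,1]$ satisfy
$$\sum_iy_i(-1)^{\mathcal E(\lambda_v\omega)_i}>2\xi N.$$
The vector $y$ is the average of the sign vectors $(\operatorname{sgn}(y_i-\theta))_i$ over uniform $\theta\in[-1,1]$. Ignoring ties, there are at most $N+1$ such vectors. One of them satisfies the same inequality, and so, read as a binary word, it agrees with $\mathcal E(\lambda_v\omega)$ in at least $(1/2+\xi)N$ positions. We list decode for every $j$, every $v\neq 0$ and every such sign vector, and divide the results by $\lambda_v$. This proves the claim.

Now build a circuit for $h_\varphi$ and run the algorithm. If $\varphi$ is unsatisfiable, the output has value at least $Ns_k$ by Lemma 4.1. Otherwise, by (4.2), it has smaller value with probability at least $1/2$. ■

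## 6 A matching LP-rounding algorithm

The upper bound is the threshold rounding of [SSW07], with a different subroutine. Garg, Vazirani and Yannakakis [GVY97] find in polynomial time a multicut in a tree whose cost is at most twice the fractional optimum. By Lemma 2.2, we can therefore cover any family of arcs at no more than twice the cost of a fractional cover.

**6.1 The rounding procedure** For $x\in[0,1]^E$, define
$$g(x)=\int_0^1\pi(\{S\in\mathcal A:x(\delta(S))<t\})\,dt.$$
By Edmonds' greedy theorem [Edm70],
$$g(x)=\max\Big\{\sum_{S\in\mathcal A}y_S\big(1-x(\delta(S))\big):\ y\ge0,\ \ y(\mathcal S)\le\pi(\mathcal S)\ \ \forall\mathcal S\subseteq\mathcal A\Big\}.\tag{6.1}$$
Thus $g$ is convex, and the greedy algorithm provides a separation oracle for its epigraph. The ellipsoid method [GLS88] minimizes $a\,c(x)+b\,g(x)$ in polynomial time for rational $a,b>0$.

**THEOREM 6.1.** *For each $0<\beta<1$, weak PCF on outerplanar graphs has a deterministic polynomial-time $(a,b)$-approximation algorithm for all rational $a\ge a(\beta)$ and $b\ge1/\beta$. It also has such a $\gamma^*$-approximation algorithm. The same holds for multicut in trees with submodular penalties.*

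*Proof.* Let $x$ minimize $a\,c(x)+b\,g(x)$. For $0<t\le1$, put $\mathcal A_t=\{S\in\mathcal A:x(\delta(S))\ge t\}$. The vector $x/t$ covers $\mathcal A_t$ fractionally, so we obtain a cover $F_t$ with $c(F_t)\le2c(x)/t$. By Lemma 2.1, $\mathrm{pen}(F_t)\le\pi(\mathcal A\setminus\mathcal A_t)$. For $t$ uniform in $[1-\beta,1]$ this gives
$$\mathbb E\,\mathrm{val}(F_t)\le a(\beta)\,c(x)+\frac1\beta\,g(x).\tag{6.2}$$
There are at most $|\mathcal A|+1$ distinct families $\mathcal A_t$, and we return the best $F_t$. At the incidence vector of any $F^*$, the function $g$ equals $\mathrm{pen}(F^*)$. This proves the first guarantee.

For the second, minimize $c(x)+g(x)$ and use (6.2) with $\beta=1/\gamma^*$. For multicut, replace arcs by demands throughout. ■

**6.2 The integrality gap** The instances with penalty $h_0$ also determine the gap of the relaxation.

**THEOREM 6.2.** *The integrality gap of (PCF-LP) for weak PCF on outerplanar graphs is exactly $\gamma^*$.*

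*Proof.* If $(x,z)$ is feasible for (PCF-LP) and $y$ is feasible in (6.1), then
$$\sum_{S\in\mathcal A}y_S\big(1-x(\delta(S))\big)\le\sum_{\mathcal S}z_{\mathcal S}\,y(\mathcal S\cap\mathcal A)\le\sum_{\mathcal S}z_{\mathcal S}\pi(\mathcal S).$$
So $c(x)+g(x)$ is at most the value of $(x,z)$, and (6.2) bounds the gap by $\gamma^*$.

Conversely, let $1<\gamma<\gamma^*$. Take the instance of Theorem 4.1 for $a=b=\gamma$, with penalty $h_0$. Its optimum is at least $Ns_k$. Let $x_e=\Pr[e\in F^*]$, and let $z$ be the distribution of the family $\{S:x(\delta(S))<t\}$ for $t$ uniform in $[0,1]$. This pair is feasible.

By (T2), when $t\le t_j$ this family contains no arc belonging to a copy of $D_j$. The value of $(x,z)$ is therefore at most $N\big(C+\sum_jw_j(1-t_j)\big)$. By (4.2), this is less than $Ns_k/\gamma$. ■

## 7 Graphs of treewidth two

**7.1 Each of the three properties is needed** In this subsection a family passed to $\pi$ must be listed, and it counts as one query per member. An evaluation of $\mathrm{pen}(F)$ is still one query.

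**THEOREM 7.1.** *Modify PCF in any one of the following ways: (i) replace the union property by the weak union property; (ii) drop the complement property; (iii) drop the inactivity property. Then every algorithm making polynomially many queries has ratio $\Omega(n/\log n)$, even on the graphs $K_{2,n-2}$.*

*Proof.* Let $r,r'$ be the two hubs, and let $W$ be the set of the other $m=n-2$ vertices. Edges at $r$ cost 1 and edges at $r'$ cost $n$. Choose a uniformly random set $R\subseteq W$ of size $k$. Call $U\subseteq W$ *bad* if $|U|\le m/2$ and $R\not\subseteq U$. Subsets of bad sets are bad.

(i) Call $S$ critical if $S$ or $S^c$ equals $\{r\}\cup U$ for a bad set $U$. Let $f$ be the indicator of the critical sets. Let $\pi(\mathcal S)$ be $n$ if $\mathcal S$ has a critical member, and 0 otherwise. Critical sets induce connected graphs, so the weak union property holds. The other two properties are immediate.

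(ii) Call $S$ critical if $r\in S$ and $S\cap W$ is bad, and define $f$ and $\pi$ from the critical sets as in (i). If $A\cup B$ is critical, then so is whichever of $A,B$ contains $r$. Hence the union property holds, and inactivity is immediate.

(iii) Take $f$ from (i). Let $\pi(\mathcal S)$ be $n$ if $\mathcal S$ has a member other than $\emptyset$ and $V$, and 0 otherwise. The union and complement properties hold.

In each case, the set of edges from $r$ to $U$ has penalty $n$ if $U$ is bad and 0 otherwise. So the optimum is at most $k$. Each query is answered by testing at most one set $U$ for badness. For $\mathrm{pen}(F)$, this set is the part of $W$ in the component of $r$.

Fix the random bits of an algorithm with $Q$ queries, and run it as if all sets of size at most $m/2$ were bad. Its output then has value greater than $m/2$. A fixed set of size at most $m/2$ contains $R$ with probability at most $2^{-k}$. Take $k=\lceil\log_2(Q+1)\rceil+2$. With probability at least $3/4$, the true run and the value of its output are the same as in the simulated run. The ratio then exceeds $m/(2k)$. ■

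**7.2 A lower bound with all three properties** We finish with the original model. Let $f$ be proper, and let the threshold in the proof of [SSW07, Theorem 6.1] range over an interval of length $\beta=1/(1+\delta)$. That proof then loses a factor $1+\delta$ on the penalty and $2(1+\delta)\ln(1+1/\delta)$ on the edges.

The logarithm cannot be avoided. Our instances lie in the rooted special case of Hayrapetyan, Swamy and Tardos [HST05], and use a variant of the diamond graphs of Imase and Waxman [IW91].

**THEOREM 7.2.** *Fix $0<\delta\le1/2$ and $0<a<\frac12\lfloor\log_2(1/\delta)\rfloor$. Every $(a,1+\delta)$-approximation algorithm for PCF, with all three properties, makes $2^{\Omega(n)}$ queries for infinitely many $n$. This holds for unit costs, treewidth two, and a penalty that depends only on the set of vertices cut off from a root.*

*Proof.* Put $m=\lfloor\log_2(1/\delta)\rfloor$ and let $L$ be large. Let $G_0$ be a single edge $rz$. Obtain $G_{j+1}$ from $G_j$ by replacing each edge with two internally disjoint paths of $L$ edges, an upper one and a lower one. The template is $G_m$ with unit costs and root $r$. Its demands are its vertices, and a demand is served if it is connected to $r$. We index the classes by $j=0,\dots,m$ and put $D_j=V(G_j)$.

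Let $\Phi$ be the $r$–$z$ path obtained by tossing one coin at each of the $m$ steps, to choose between all upper paths and all lower paths. It costs $C=L^m$. It contains each vertex of $G_j$ with probability at least $t_j=2^{-j}$.

The graph $G_m$ arises from $G_j$ by replacing each edge with a copy of $G_{m-j}$. An edge set that connects $V(G_j)$ must join the two ends of at least $|V(G_j)|-1$ of these copies, at a cost of at least $L^{m-j}$ each. Counting the vertices created at step $j$ gives $|V(G_j)|-1\ge(1-1/L)(2L)^j$. So (T3) holds with $s_j=(1-1/L)2^jC$.

The area is $(1-1/L)mC/2$, which exceeds $aC$ for large $L$. Also $t_m\ge\delta\ge1-1/(1+\delta)$. Lemma 4.3 therefore applies with $b=1+\delta$.

To obtain an instance of PCF, let $f(S)=1$ for all $S\ne\emptyset,V$. For $h=h_0$ or $h=h_R$, let $\pi(\mathcal S)$ be the value of $h$ on the set of vertices that some member of $\mathcal S$ separates from $r$. Unions and complements separate no new vertices, so all three properties hold. ■

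In particular, with submodular penalties no constant $a$ admits an $(a,1)$-approximation with polynomially many queries, even for the rooted tree problem. With additive penalties, the algorithm of Goemans and Williamson [GW95] achieves $a=2$.
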